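# A short proof of global convergence of the affine scaling algorithm for dual nondegenerate strictly convex quadratic programming problems

Claude

*Autonomous unpublished manuscript*

Tsuchiya proved that the affine scaling algorithm solves every dual nondegenerate strictly convex QP problem whose feasible region has an interior point and a constraint matrix of full rank, provided that the step-sizes are bounded away from zero and are at most 1/8. Primal degeneracy is allowed. We give a short, self-contained proof of this theorem, valid for step-sizes up to 1/2. One convexity inequality and one application of Jensen's inequality replace the asymptotic analysis of projection matrices and the reduction to linear programming.

## 0. Introduction

The affine scaling algorithm goes back to Dikin [2], and it became widely studied after Karmarkar's work [4] on linear programming. In its version for convex quadratic programming [3, 14, 15], each iteration minimizes the objective function over an ellipsoid centered at the current point and contained in the feasible polyhedron.

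Convergence is hardest to prove when the constraints active at the limit are linearly dependent. Sun [9] treated this case for convex QP with step-sizes below a threshold that depends on the data. Tsuchiya [12] obtained the step-size 1/8 for strictly convex QP under a dual nondegeneracy condition, using the local Karmarkar potential function that he had introduced for LP [10, 11]. Monteiro and Tsuchiya [5] later developed that method, in a paper of similar length, to cover convex QP without nondegeneracy conditions. We do not reprove their more general theorem. See also Bonnans and Bouhtou [1] for convergence results under nondegeneracy hypotheses.

In this paper we prove the main theorem of [12], with 1/8 replaced by 1/2. The proof in [12] needs special coordinates at the limit face, an asymptotic block decomposition of a projection matrix, and estimates of the motion parallel to the face. It then makes an eight-step comparison of the QP iteration with an LP iteration, in order to apply a potential reduction estimate proved elsewhere. We need none of these. Apart from elementary facts about convex functions and polyhedra, we use only the Karush–Kuhn–Tucker condition for a single ellipsoidal constraint.

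Several ideas are borrowed. Lemmas 3.1 and 3.2 below are forms of lemmas 3.1 and 3.6 of [12], and our shorter proofs keep the geometric ideas used there. The quantity $\Psi$ in section 4 is a multiplicative form of Tsuchiya's local potential function, with the true objective gap in place of its linearization. The idea that a bounded potential forces the active slacks to shrink at a common rate, and so makes the dual estimates positive, comes from the LP analysis of Tsuchiya and Muramatsu [13] and its simplifications [6, 8]. What we have not seen in earlier work is the route to this conclusion in section 4. There we compare the new iterate with a point on the segment from the old iterate to the limit, and then use the equality case of Jensen's inequality.

## 1. Problem and the main result

Let $F$ be a quadratic function on $\mathbb R^n$ with positive definite Hessian $H$, and let $g(x)$ be its gradient. The problem $\langle\mathbf D\rangle$ is

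$$
\text{minimize } F(x)\quad\text{subject to } x\in\mathscr P=\{x\in\mathbb R^n \mid \xi(x)\ge 0\}, \tag{1.1}
$$

where $\xi(x)=A^{\mathrm T}x-b$, $A=(a_1,\dots,a_m)\in\mathbb R^{n\times m}$ and $b\in\mathbb R^m$. The first assumption is:

**(A1)** There is an interior point, that is, a point with $\xi(x)>0$, and $A$ has rank $n$.

We write $\|\cdot\|$ for the 2-norm, $\mathbf 1$ for the vector of ones, and $[v]$ for the diagonal matrix with diagonal $v$. For an index set $J$, the symbols $\xi_J$ and $A_J$ denote the corresponding components of $\xi$ and columns of $A$.

The algorithm starts at an interior point. Given $x^{(\nu)}$, with slack vector $\xi^{(\nu)}=\xi(x^{(\nu)})>0$, and a step-size $\mu^{(\nu)}\in(0,1)$, it takes as $x^{(\nu+1)}$ the unique solution of

$$
\text{minimize } F(x)\quad\text{subject to } \big\|[\xi^{(\nu)}]^{-1}(\xi(x)-\xi^{(\nu)})\big\|\le\mu^{(\nu)}. \tag{1.2}
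$$

Since $\mu^{(\nu)}<1$, the new point is again interior. The algorithm stops if $x^{(\nu+1)}=x^{(\nu)}$.

The faces of $\mathscr P$ are the nonempty sets of the form

$$
\mathscr P_J=\{x\in\mathscr P\mid \xi_J(x)=0\},
$$

including $\mathscr P_\emptyset=\mathscr P$. For $x\in\mathscr P$, put $E(x)=\{i\mid \xi_i(x)=0\}$. Then $\mathscr P_{E(x)}$ is the face that has $x$ in its relative interior. A point is *face-optimal* if it minimizes $F$ over some face. The dual nondegeneracy condition of [12] is:

**(A2)** If $\bar x$ is face-optimal, then the linear function $x\mapsto g(\bar x)^{\mathrm T}x$ is nonconstant on every face that strictly contains $\mathscr P_{E(\bar x)}$.

**THEOREM 1.1**

Suppose that (A1) and (A2) hold and that $0<\mu_{\min}\le\mu^{(\nu)}\le 1/2$ for all $\nu$. Then either (I) the algorithm stops after finitely many steps at the minimizer of $F$ over $\mathbb R^n$, or (II) its iterates form an infinite sequence converging to the optimal solution of $\langle\mathbf D\rangle$.

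Theorem 1.1 of [12] is the case $\mu^{(\nu)}\le 1/8$.

If the algorithm stops at $x^{(\nu)}$, then this point minimizes the convex function $F$ over a neighborhood of itself, so (I) holds. From now on we assume the hypotheses of the theorem and suppose that the algorithm never stops.

## 2. Preliminaries

We describe a step by the ratios

$$
r_i^{(\nu)}=\xi_i^{(\nu+1)}/\xi_i^{(\nu)},\qquad i=1,\dots,m.
$$

The constraint in (1.2) gives $\|\mathbf 1-r^{(\nu)}\|\le\mu^{(\nu)}$, and hence

$$
1/2\le r_i^{(\nu)}\le 3/2. \tag{2.1}
$$

**LEMMA 2.1**

There are numbers $\lambda^{(\nu)}>0$ such that

$$
g(x^{(\nu+1)})=\lambda^{(\nu)}\sum_{i=1}^m\frac{1-r_i^{(\nu)}}{\xi_i^{(\nu)}}\,a_i,
\qquad \|\mathbf 1-r^{(\nu)}\|=\mu^{(\nu)}, \tag{2.2}
$$

$$
F(x^{(\nu)})-F(x^{(\nu+1)})\ge\mu_{\min}^2\,\lambda^{(\nu)}. \tag{2.3}
$$

Moreover, $\{x^{(\nu)}\}$ is bounded, $\lambda^{(\nu)}\to0$, and $x^{(\nu+1)}-x^{(\nu)}\to0$.

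*Proof*

We have $g(x^{(\nu+1)})\ne0$, since otherwise the algorithm would stop at the next iteration. Hence the multiplier in the Karush–Kuhn–Tucker condition for (1.2), with the constraint squared, is positive, and the constraint is active. This gives (2.2).

Put $d=x^{(\nu)}-x^{(\nu+1)}$, so that $a_i^{\mathrm T}d=\xi_i^{(\nu)}(1-r_i^{(\nu)})$. Expanding $F$ at $x^{(\nu+1)}$ and using (2.2), we obtain

$$
F(x^{(\nu)})-F(x^{(\nu+1)})=g(x^{(\nu+1)})^{\mathrm T}d+\tfrac12d^{\mathrm T}Hd
=\lambda^{(\nu)}(\mu^{(\nu)})^2+\tfrac12d^{\mathrm T}Hd. \tag{2.4}
$$

This implies (2.3). Thus $F(x^{(\nu)})$ decreases, and the iterates stay in a compact level set of $F$. The left side of (2.4) therefore tends to zero, and so do $\lambda^{(\nu)}$ and $d$. □

**LEMMA 2.2**

Let $J$ be an index set. Suppose that, along a subsequence, $x^{(\nu)}\to\bar x$ and $\lambda^{(\nu)}/\xi_i^{(\nu)}\to0$ for every $i\notin J$. Then $g(\bar x)^{\mathrm T}x$ is constant on $\mathscr P_J$.

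*Proof*

Let $x,x'\in\mathscr P_J$, so that $a_i^{\mathrm T}(x-x')=0$ for $i\in J$. By (2.2) and (2.1),

$$
g(x^{(\nu+1)})^{\mathrm T}(x-x')=\sum_{i\notin J}\frac{\lambda^{(\nu)}}{\xi_i^{(\nu)}}\,(1-r_i^{(\nu)})\,a_i^{\mathrm T}(x-x')\to0
$$

along the subsequence. By lemma 2.1, $x^{(\nu+1)}\to\bar x$ along it as well. Hence $g(\bar x)^{\mathrm T}(x-x')=0$. □

## 3. Convergence of the sequence

We apply lemma 2.2 twice: first to show that the iterates have a limit, and then to bound the slacks that vanish there.

**LEMMA 3.1**

The sequence $\{x^{(\nu)}\}$ converges to a face-optimal point.

*Proof*

Let $\bar x$ be an accumulation point. Since $\lambda^{(\nu)}\to0$, lemma 2.2 applies with $J=E(\bar x)$. Thus $g(\bar x)^{\mathrm T}(x-\bar x)=0$ on $\mathscr P_{E(\bar x)}$, and by convexity $\bar x$ minimizes $F$ over this face. There are finitely many faces, and $F$ has only one minimizer on each. So there are finitely many accumulation points.

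Choose $\epsilon>0$ such that distinct accumulation points are more than $3\epsilon$ apart. For all large $\nu$, the iterate $x^{(\nu)}$ lies within $\epsilon$ of an accumulation point, and $\|x^{(\nu+1)}-x^{(\nu)}\|<\epsilon$. That accumulation point is therefore the same for all large $\nu$. Hence it is the only one, and the bounded sequence converges to it. □

Denote the limit by $x^*$, and put $E=E(x^*)$. Since $\xi_i(x^*)>0$ for $i\notin E$, we have

$$
r_i^{(\nu)}\to1\quad\text{and}\quad \lambda^{(\nu)}/\xi_i^{(\nu)}\to0\qquad(i\notin E). \tag{3.1}
$$

In particular $E$ is nonempty, because $\|\mathbf 1-r^{(\nu)}\|\ge\mu_{\min}$. The next lemma is the only place where (A2) is used.

**LEMMA 3.2**

There is a constant $M$ such that $\|\xi_E^{(\nu)}\|\le M\lambda^{(\nu)}$ for all $\nu$.

*Proof*

Otherwise there is a subsequence along which $\lambda^{(\nu)}/\|\xi_E^{(\nu)}\|\to0$ and the unit vectors $\xi_E^{(\nu)}/\|\xi_E^{(\nu)}\|$ converge. These vectors are positive. They lie in the range of $A_E^{\mathrm T}$, since $\xi_E^{(\nu)}=A_E^{\mathrm T}(x^{(\nu)}-x^*)$. Their limit is therefore a nonzero vector of the form $A_E^{\mathrm T}d\ge0$.

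Let $J=\{i\in E\mid a_i^{\mathrm T}d=0\}$. For $i\in E\setminus J$, the ratio $\xi_i^{(\nu)}/\|\xi_E^{(\nu)}\|$ has a positive limit along the subsequence, so $\lambda^{(\nu)}/\xi_i^{(\nu)}\to0$ along it. The same holds for $i\notin E$ by (3.1). By lemma 2.2, $g(x^*)^{\mathrm T}x$ is constant on the face $\mathscr P_J\supseteq\mathscr P_E$.

For small $\epsilon>0$, the point $x^*+\epsilon d$ belongs to $\mathscr P_J$ but not to $\mathscr P_E$. So the inclusion is strict, contrary to (A2). □

## 4. Proof of global convergence

It remains to show that $x^*$ is optimal. By (2.2), it will be enough to find infinitely many steps at which all the slacks $\xi_i$, $i\in E$, decrease. We obtain them from the following fact about real numbers.

**LEMMA 4.1**

Let $r_1,\dots,r_p\ge1/2$ have geometric mean $\gamma$, and let $\gamma\le\rho\le1$. If

$$
\sum_{i=1}^p(1-r_i)(r_i-\rho)\ge0,
$$

then $r_1=\dots=r_p=\gamma$.

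*Proof*

Let $h(t)=(1-e^t)(e^t-\rho)$. Then $h''(t)=e^t(1+\rho-4e^t)$ is negative when $e^t>1/2$, so $h$ is strictly concave on $[-\log2,\infty)$. Jensen's inequality gives

$$
0\le\frac1p\sum_{i=1}^ph(\log r_i)\le h(\log\gamma)=(1-\gamma)(\gamma-\rho)\le0.
$$

Equality holds throughout, so the $r_i$ are all equal by strict concavity. □

*Proof of theorem 1.1*

By (2.3), the gap $\Delta^{(\nu)}=F(x^{(\nu)})-F(x^*)$ decreases strictly to zero and satisfies $\Delta^{(\nu)}\ge\mu_{\min}^2\lambda^{(\nu)}$. Define

$$
\rho^{(\nu)}=\frac{\Delta^{(\nu+1)}}{\Delta^{(\nu)}}\in(0,1),\qquad
\gamma^{(\nu)}=\Big(\prod_{i\in E}r_i^{(\nu)}\Big)^{1/|E|}.
$$

We proceed in three steps.

**(1)** *There is a subsequence along which $r^{(\nu)}$, $\gamma^{(\nu)}$, $\rho^{(\nu)}$ converge to limits $r$, $\gamma$, $\rho$ with $\gamma\le\rho\le1$.*

By lemma 3.2, the positive numbers

$$
\Psi^{(\nu)}=\frac{\big(\prod_{i\in E}\xi_i^{(\nu)}\big)^{1/|E|}}{\Delta^{(\nu)}}
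\le\frac{\|\xi_E^{(\nu)}\|}{\mu_{\min}^2\lambda^{(\nu)}}\le\frac{M}{\mu_{\min}^2} \tag{4.1}
$$

are bounded. They cannot grow geometrically, so

$$
\liminf_{\nu\to\infty}\frac{\gamma^{(\nu)}}{\rho^{(\nu)}}=\liminf_{\nu\to\infty}\frac{\Psi^{(\nu+1)}}{\Psi^{(\nu)}}\le1.
$$

Take a subsequence that realizes this lower limit, and refine it so that the bounded sequences $r^{(\nu)}$ and $\rho^{(\nu)}$ converge. Then $\gamma^{(\nu)}$ tends to the geometric mean $\gamma$ of the $r_i$, $i\in E$, and $\gamma\le\rho\le1$.

**(2)** *These limits satisfy*

$$
\sum_{i\in E}(1-r_i)(r_i-\rho)\ge0. \tag{4.2}
$$

Consider the point $z^{(\nu)}=x^*+\rho^{(\nu)}(x^{(\nu)}-x^*)$. Convexity of $F$ gives

$$
F(z^{(\nu)})\le F(x^*)+\rho^{(\nu)}\Delta^{(\nu)}=F(x^{(\nu+1)}),
$$

and therefore

$$
g(x^{(\nu+1)})^{\mathrm T}(x^{(\nu+1)}-z^{(\nu)})\ge F(x^{(\nu+1)})-F(z^{(\nu)})\ge0.
$$

Substituting (2.2) and dividing by $\lambda^{(\nu)}$, we get

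$$
\sum_{i=1}^m(1-r_i^{(\nu)})\Big(r_i^{(\nu)}-\frac{\xi_i(z^{(\nu)})}{\xi_i^{(\nu)}}\Big)\ge0. \tag{4.3}
$$

For $i\in E$, the quotient $\xi_i(z^{(\nu)})/\xi_i^{(\nu)}$ equals $\rho^{(\nu)}$, because $\xi_i(x^*)=0$. For $i\notin E$, both this quotient and $r_i^{(\nu)}$ tend to 1, so the $i$th term tends to zero. Passing to the limit in (4.3) along the subsequence yields (4.2).

**(3)** *The point $x^*$ is optimal.*

By (2.1) and steps (1) and (2), lemma 4.1 applies and gives $r_i=\gamma\le1$ for all $i\in E$. By (3.1), $r_i=1$ for $i\notin E$. Since $\|\mathbf 1-r\|\ge\mu_{\min}>0$, we must have $\gamma<1$. Hence $1-r_i^{(\nu)}>0$ for all $i\in E$ and all large $\nu$ in the subsequence.

Let $x\in\mathscr P$. For $i\in E$ we have $a_i^{\mathrm T}(x-x^*)=\xi_i(x)\ge0$. For these $\nu$, therefore, (2.2) gives

$$
g(x^{(\nu+1)})^{\mathrm T}(x-x^*)\ge\sum_{i\notin E}\frac{\lambda^{(\nu)}}{\xi_i^{(\nu)}}\,(1-r_i^{(\nu)})\,a_i^{\mathrm T}(x-x^*).
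$$

The right side tends to zero by (3.1). Thus $g(x^*)^{\mathrm T}(x-x^*)\ge0$, and $F(x)\ge F(x^*)$ by convexity. So the limit $x^*$ of the whole sequence is the optimal solution of $\langle\mathbf D\rangle$, which is (II). □

## 5. Concluding remark

Under the same assumptions (A1), (A2) and the same bounds on the step-sizes, theorem 1.1 holds for every continuously differentiable strictly convex function $F$ on $\mathbb R^n$ with bounded level sets. The quadratic form of $F$ was used only in (2.4), to obtain (2.3) and $x^{(\nu+1)}-x^{(\nu)}\to0$.

The first of these follows from the gradient inequality $F(x^{(\nu)})-F(x^{(\nu+1)})\ge g(x^{(\nu+1)})^{\mathrm T}(x^{(\nu)}-x^{(\nu+1)})$, and it again implies that the iterates are bounded and that $\lambda^{(\nu)}\to0$. For the second, let $(x',x'')$ be any accumulation point of the pairs $(x^{(\nu)},x^{(\nu+1)})$. The midpoint of each pair is feasible for (1.2), so in the limit $F((x'+x'')/2)\ge F(x'')=F(x')$. Strict convexity forces $x'=x''$. The rest of the proof is unchanged.
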